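# Probabilistic $\mathcal L_2$-Gain Stabilization with On/Off Disturbance Forecasts: The Logarithmic Price of Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance forecast often takes finitely many values, as when each of $N$ loads is announced to be on or off. This article asks how far linear control can then be from the optimal ultimate probabilistic $\mathcal L_2$ gain. We consider known linear time-invariant (LTI) plants with Gaussian noise under standard Riccati conditions, and forecasts with entries in a fixed finite set $\mathcal A$ of at least two numbers. If $0\notin\mathcal A$, linear control is optimal up to a factor that depends only on $\mathcal A$. If $0\in\mathcal A$, it loses at most a factor $\ln N/(2\kappa)+O(1)$ in squared gain, where $\kappa$ is an explicit sum over the gaps of $\mathcal A$. For large $N$, this is sharp up to an absolute factor. We construct plants on which the optimal squared gain is at most $800\kappa$, while every stabilizing LTI controller, even one fed by an arbitrary lookup table of the current forecast, has squared gain at least $\log_{16}N-3$. When $0\in\mathcal A$ and the forecast error has total variance at most one, we also determine the largest factor by which knowing $\mathcal A$ improves the squared gain. It equals $\ln N/(2\kappa)+O(1)$.

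## I. Introduction

Disturbance attenuation is commonly measured by the $\mathcal L_2$ gain, which is typically infinite when the actuators are noisy. Working in the data-driven setting of the fundamental lemma [1], Yan, Han, Bao and Huang [2] proposed to bound the gain in probability instead. They give one design for arbitrary disturbance forecasts [2, Theorem 3] and one for a constant forecast [2, Theorem 6]. Both designs are affine, because their dissipation inequality has an affine solution whenever it has any solution [2, Lemma 4]. For forecasts that move within a finite set, they suggest storing one controller for each value [2, Remark 6].

The finite case lies between two cases in which affine laws suffice, so one might expect them to suffice there too. Nonlinear controllers do not improve the ordinary $\mathcal L_2$ gain of an LTI plant [3]. Affine policies are also optimal in certain scalar robust problems [4] and in distributionally robust linear quadratic Gaussian (LQG) control [5], although not for the peak-to-peak gain [6]. Gains have been studied for systems over finite alphabets [7] and for nonnegative inputs [8]. For a fixed matrix, restricting the input to $\{0,1\}^N$ can reduce the squared norm by a factor of order $\log N$, and by no more [9], [10]. None of these results compares linear and nonlinear causal control for the energy gain on a finite set, and we are not aware of one that does.

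In this paper, we show that the comparison depends on whether a disturbance source can be switched off. For $0\in\mathcal A$, define

$$
\kappa=\sum_{a<a'\ \text{consecutive in }\mathcal A}\frac{a'-a}{|a'+a|}\ \ge 1. \tag{1}
$$

For Gaussian noise and under standard Riccati conditions, we prove that the worst-case price of linear control, in squared gain, has order $\ln N/\kappa$ as $N\to\infty$. Without the value $0$, the price stays bounded. The main result is the lower bound, Theorem 5. It shows that an unbounded improvement can be available to a nonlinear controller and unavailable to every lookup table followed by an LTI controller.

The upper bounds use Gaussian rounding, an idea familiar from semidefinite relaxation [11]. The lower bound uses Walsh wave packets [12] and a contrast between concentrated and spread vectors, as in dictatorship tests [13]. Its main new ingredient is a martingale inequality whose constant is independent of the number of scales. We prove it with a potential function, in the manner of Burkholder [14].

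Section II formulates the problem. Section III derives a formula for the optimal gains and then proves the upper and lower bounds. Section IV gives examples, and Section V concludes.

**Notation.** The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $t_+=\max\{t,0\}$. The adjoint of a stable filter $G$ is $G^*$, so that $\mathbb E\langle e_0,(Gm)_0\rangle=\mathbb E\langle(G^*e)_0,m_0\rangle$ for jointly stationary processes. $Z$ is a standard normal variable. $C$ denotes constants that depend only on $\mathcal A$.

## II. Preliminaries and Problem Formulation

### A. Background on the LQG Decomposition

Consider the plant

$$
x_{k+1}=Ax_k+B_uu_k+B_dd_k,\qquad y_k=C_yx_k+D_uu_k+D_dd_k .
$$

The parameterizer of [2] is one possible choice of state. We take the representation to be exact.

As in [2], the input is $u_k=\bar u_k+\Delta u_k$, where $\bar u_k$ is the command. The disturbance is $d_k=m_k+\Delta d_k\in\mathbb R^N$, where the forecast $m_k=\mathbb E[d_k]$ is deterministic and is revealed at time $k$. The components of $d$ are called *sources*. The measurement is $\operatorname{col}(y_k,u_k,d_k)+n_k$.

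**Assumption 1.** The pair $(A,B_u)$ is stabilizable and $(C_y,A)$ is detectable. The control Riccati equation for the cost $\sum\|y_k\|^2$ has a stabilizing solution $X\ge0$ with $R=D_u^\top D_u+B_u^\top XB_u>0$. The noises $\Delta u,\Delta d,n$ are mutually independent, white, centred and Gaussian, with covariances $\mathcal S_u,\mathcal S_d,\mathcal S_n>0$. The initial state is independent of them, centred and Gaussian, with the steady-state error covariance of the Kalman predictor.

Let $K$ be the optimal state feedback gain. Let $\hat x_k$ be the Kalman prediction and $\nu_k$ the innovation. Any command can be written as $\bar u_k=K\hat x_k+R^{-1/2}v_k$. Up to an exponentially decaying transient, which affects no long-run average,

$$
y=Gm+Uv+y^0. \tag{2}
$$

Here $G$ and $U$ are stable, causal and rational, and $y^0$ is the stationary output of the LQG loop with zero forecast. We use the following standard facts of LQG theory (see, e.g., [15]).

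- **(F1)** $U$ is inner, that is, $U^*U=I$.
- **(F2)** The pair $(\nu,y^0)$ is a centred stationary Gaussian process with rational spectrum, unaffected by $m$ and $v$. The sequence $\nu$ is white, and $(U^*y^0)_k$ is independent of $(\nu_l)_{l<k}$.

Write $J=\mathbb E\|y_0^0\|^2$ and $s=\operatorname{tr}\mathcal S_d$.

If $f$ is a bounded deterministic sequence and $\zeta$ is a centred stationary Gaussian process with rational spectrum, then almost surely

$$
\frac1T\sum_{k=1}^T\left(\|f_k+\zeta_k\|^2-\|f_k\|^2\right)\to\mathbb E\|\zeta_0\|^2. \tag{3}
$$

Indeed, $\zeta$ is ergodic, and the averaged cross term is Gaussian with variance $O(1/T)$.

### B. Problem Formulation

Fix a finite set $\mathcal A\subset\mathbb R$ with at least two elements. A *controller* chooses $\bar u_k$ from the forecasts up to time $k$, the measurements before time $k$, and an independent random seed. Equivalently, it chooses $v_k$ from $(m_l)_{l\le k}$, $(\nu_l)_{l<k}$ and the seed. We require $\mathbb E\|v_k\|^2$ to be bounded uniformly in $k$ and over forecasts of any given amplitude. This holds whenever the state and the command are mean-square bounded in the same sense.

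A controller is *linear* if $v=Qm$ for a causal finite impulse response (FIR) filter $Q$. It is *table-driven* if

$$
v_k=\sum_{l\ge0}\xi_l(m_{k-l})+\sum_{l\ge1}\Theta_l\nu_{k-l}, \tag{4}
$$

where the $\xi_l$ are arbitrary functions on $\mathcal A^N$, and both $\xi_l$ and $\Theta_l$ decay exponentially in $l$.

Every internally stabilizing LTI controller driven by the measurements and by a lookup table of $m_k$ has the form (4). This includes the proposal of [2, Remark 6] when the stored controllers share a stabilizing feedback gain. It does not include switching of the feedback gain.

**Definition 1.** Let $\Gamma_T^2=\sum_{k=1}^T\|y_k\|^2/\sum_{k=1}^T\|d_k\|^2$, and fix $p\in[0,1)$. Following [2, Definition 1], a controller *attains* $\gamma$ if

$$
\liminf_{T\to\infty}\mathbb P\{\Gamma_T\le\gamma\}\ge1-p
$$

for every forecast with values in $\mathcal A^N$. The infima of such $\gamma$ over all controllers, table-driven controllers and linear controllers are denoted by

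$$
\gamma_\star\le\gamma_{\rm tab}\le\gamma_{\rm lin}.
$$

The infimum over all controllers when every bounded forecast in $\mathbb R^N$ is allowed is denoted by $\gamma_{\rm free}$.

## III. The Price of Linear Control

Assumption 1 holds throughout this section.

### A. A Formula for the Optimal Gains

A *window law* has the form $v_k=\phi(m_k,\dots,m_{k-\ell})$ for some finite $\ell$. For the classes $\star$, tab and lin, we take $\phi$ to be, respectively, arbitrary, a sum of functions of one argument each, and linear. For a stationary law $\mu$ of a two-sided forecast, set

$$
c_\bullet(\mu)=\inf_\phi\mathbb E\|(Gm+Uv)_0\|^2,\qquad \mathcal E(\mu)=\mathbb E\|m_0\|^2 .
$$

**Lemma 1.** *For $\bullet\in\{\star,{\rm tab},{\rm lin}\}$ and every $p\in[0,1)$,*

$$
\gamma_\bullet^2=\sup_\mu\frac{J+c_\bullet(\mu)}{s+\mathcal E(\mu)}, \tag{5}
$$

*where $\mu$ ranges over the stationary laws with values in $\mathcal A^N$. Every $\gamma>\gamma_\bullet$ is attained, with $p=0$, by a window law of the corresponding class.*

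*Proof.* Let $\gamma^2$ exceed the supremum, and put

$$
F(\phi,\mu)=J+\mathbb E_\mu\|(Gm+Uv)_0\|^2-\gamma^2(s+\mathcal E(\mu)).
$$

Since $s>0$, we have $\sup_\mu\inf_\phi F<0$. The function $F$ is convex and continuous in $\phi$, and affine and weakly continuous in $\mu$. The stationary laws form a compact convex set. Sion's minimax theorem [16] therefore gives one $\phi$ with $\max_\mu F(\phi,\mu)<0$.

For any forecast sequence, every weak limit point of the empirical measures of its shifts is stationary. Hence

$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\left(\|(Gm+Uv)_k\|^2-\gamma^2\|m_k\|^2\right)<\gamma^2s-J .
$$

By (2) and (3), almost surely $\Gamma_T\le\gamma$ for all large $T$. The reverse inequality in (5) is proved in Appendix A. ∎

*Remark 1.* The LQG feedback can thus always be kept. Only the feedforward may need to be nonlinear, and accepting a positive failure probability does not lower these gains.

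### B. Upper Bounds

Define

$$
\psi(x)=\max_{a\in\mathcal A}(2ax-a^2),\qquad \Psi(x)=\mathbb E\,\psi(xZ).
$$

The next lemma turns a forecast that is hard for linear controllers into forecasts that are hard for all controllers.

**Lemma 2.** *Let $m$ be any stationary square-integrable process in $\mathbb R^N$, with law $\mu$. Put $c=c_{\rm lin}(\mu)$ and $p_i=\mathbb E(m_0^i)^2$. There exist $\sigma_1,\dots,\sigma_N\ge0$ such that*

$$
c\le\sum_i\sigma_i\sqrt{p_i}, \tag{6}
$$

$$
\sum_i\Psi(t\sigma_i)\le t^2\gamma_\star^2c+s\qquad\text{for all }t>0. \tag{7}
$$

*Proof.* The numbers $c$ and $p_i$ depend only on the matrices $\mathbb E[m_km_l^\top]$. We may therefore assume that $m$ is centred and Gaussian.

Let $\Pi_k$ be the orthogonal projection onto the closed linear span of the entries of $(m_l)_{l\le k}$. Define

$$
v_k=-\Pi_k(U^*Gm)_k,\qquad e=Gm+Uv,\qquad g_k=\Pi_k(G^*e)_k,
$$

and let $\sigma_i^2=\mathbb E(g_0^i)^2$. By (F1), $\Pi_k(U^*e)_k=0$. Thus $c=\mathbb E\|e_0\|^2=\mathbb E\langle g_0,m_0\rangle$, which gives (6).

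Let $\tilde m_k^i$ be a point of $\mathcal A$ nearest to $tg_k^i$, and let $\tilde\mu$ be the law of $\tilde m$. By Gaussianity, the centred vectors $(U^*e)_0$ and $(G^*e)_0-g_0$ are independent of $(m_l)_{l\le0}$, and hence of $(\tilde m_l)_{l\le0}$. For every window law $\tilde v$ driven by $\tilde m$, linear or not, it follows that

$$
\mathbb E\langle e_0,(G\tilde m+U\tilde v)_0\rangle=\mathbb E\langle g_0,\tilde m_0\rangle .
$$

The Cauchy–Schwarz inequality and (5) now give

$$
2t\,\mathbb E\langle g_0,\tilde m_0\rangle\le2t\gamma_\star\sqrt{c\,(s+\mathcal E(\tilde\mu))}\le t^2\gamma_\star^2c+s+\mathcal E(\tilde\mu).
$$

Since $2tg_0^i\tilde m_0^i-(\tilde m_0^i)^2=\psi(tg_0^i)$, this is (7). ∎

Suppose now that $0\in\mathcal A$. For the $l$th pair $a<a'$ of consecutive elements, put $\delta_l=a'-a$ and $\theta_l=|a+a'|/2$. The function $\psi$ is nonnegative, convex and zero near the origin. Its slope jumps by $2\delta_l$ at the midpoint of the $l$th pair. Therefore

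$$
\bar\psi(x):=\psi(x)+\psi(-x)=\sum_l2\delta_l(|x|-\theta_l)_+,\qquad \sum_l\frac{\delta_l}{\theta_l}=2\kappa. \tag{8}
$$

Since $\int_0^\infty(x-\theta)_+x^{-3}dx=1/(2\theta)$, we obtain

$$
\int_0^\infty\frac{\bar\psi(x)}{x^3}\,dx=2\kappa,\qquad \int_0^\infty\frac{\Psi(t\sigma)}{t^3}\,dt=\kappa\sigma^2. \tag{9}
$$

**Theorem 3.** *Under Assumption 1, there is a constant $C$ depending only on $\mathcal A$ such that the following hold. If $0\notin\mathcal A$, then $\gamma_{\rm lin}^2\le C\gamma_\star^2$. If $0\in\mathcal A$, then*

$$
\gamma_{\rm lin}^2\le\left(\frac{\ln N}{2\kappa}+C\right)\gamma_\star^2, \tag{10}
$$

$$
\gamma_{\rm free}^2\le\left(\frac{\ln N}{2\kappa}+C(1+s)\right)\gamma_\star^2. \tag{11}
$$

*Proof.* Take $\gamma>\gamma_\star$ and a process as in Lemma 2. We may assume that $c>0$. Write $b^2=\gamma^2c$ and $\mathcal E=\sum_ip_i$. For $\mathcal A^N$-valued processes, (5) gives $J\le\gamma^2(s+\mathcal E)$, so only $c$ needs to be bounded.

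*The case $0\notin\mathcal A$.* Choosing the largest or smallest element of $\mathcal A$ according to the sign of $Z$ gives $\Psi(x)\ge x/C-C$ for $x\ge0$. Substituting this in (7) and optimizing $t$ gives $\sum_i\sigma_i\le Cb\sqrt{s+N}$. For an $\mathcal A^N$-valued process, $p_i\le C$ and $N\le C\mathcal E$. Thus (6) yields $c\le C\gamma^2(s+\mathcal E)$, and (5) proves the claim.

*The case $0\in\mathcal A$.* We use three properties of $\Psi$ on $(0,\infty)$:

$$
\Psi(x)\le Cx;\qquad \Psi(x)\ge\Psi(1)x\ \ (x\ge1);\qquad \frac{\Psi(x')}{x'^3}\le C\frac{\Psi(x)}{x^3}\ \ (x'\le x\le1).
$$

The first follows from (8), and the second from convexity and $\Psi(0)=0$. For the third, write $\Psi(x)/x^3=\int\psi(z)x^{-4}\varphi(z/x)\,dz$, where $\varphi$ is the normal density. With $r=x^2/x'^2\ge1$, replacing $x$ by $x'$ multiplies the integrand by $r^2e^{-z^2(r-1)/(2x^2)}$. This factor is bounded wherever $\psi(z)\ne0$, because there $|z|\ge\min_l\theta_l$.

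Set $t_0=\sqrt{1+s}/b$, $t_1=\sqrt{N+s}/b$ and $I=\{i:t_0\sigma_i>1\}$. The second property and (7) at $t_0$ give

$$
\sum_{i\in I}\sigma_i\le Cb\sqrt{1+s}. \tag{12}
$$

For $i\notin I$, split the second integral in (9) at $t_0$ and $t_1$. The third property bounds the first piece, and the first two properties bound the last piece:

$$
\kappa\sigma_i^2\le C\frac{\Psi(t_0\sigma_i)}{t_0^2}+\int_{t_0}^{t_1}\frac{\Psi(t\sigma_i)}{t^3}\,dt+C\frac{1+\Psi(t_1\sigma_i)}{t_1^2}.
$$

Sum over $i\notin I$ and apply (7). The outer terms contribute at most $Cb^2$. The integral contributes at most $b^2\ln(t_1/t_0)+s/(2t_0^2)$. Since $t_1/t_0\le\sqrt N$,

$$
\sum_{i\notin I}\sigma_i^2\le\Lambda b^2,\qquad \Lambda=\frac{\ln N}{2\kappa}+C. \tag{13}
$$

Let $\mathcal E_I=\sum_{i\in I}p_i$ and $p_I=\max_{i\in I}p_i$, with $p_I=0$ if $I$ is empty. From (6), (12) and (13),

$$
\sqrt c\le\gamma\left(C\sqrt{(1+s)p_I}+\sqrt{\Lambda(\mathcal E-\mathcal E_I)}\right). \tag{14}
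$$

For an $\mathcal A^N$-valued process, $(1+s)p_I\le\mathcal E_I+Cs$. The Cauchy–Schwarz inequality then gives $c\le\gamma^2(\Lambda+C)(s+\mathcal E)$. Together with (5), this proves (10).

For an arbitrary process, $p_I\le\mathcal E_I$, so (14) gives $c\le\gamma^2(\Lambda+C(1+s))\mathcal E$. The spectral measures with $\mathcal E=1$ form a weak\* compact convex set. The largest output power of a filter over this set is its squared $\mathcal H_\infty$ norm. Sion's theorem therefore yields

$$
\inf_Q\|G+UQ\|_\infty^2\le\gamma^2(\Lambda+C(1+s)).
$$

By (3), the law $v=Qm$ attains every squared gain above $\max\{\|G+UQ\|_\infty^2,J/s\}$ for all bounded forecasts. The zero forecast in (5) gives $J/s\le\gamma_\star^2$. This proves (11). ∎

### C. The Value of Knowing the Forecast Set

The leading constant in (11) is exact. The example adapts the classical vector with entries $i^{-1/2}$ (see [9], [10]).

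**Theorem 4.** *Let $0\in\mathcal A$. Over all plants with $N\ge2$ sources that satisfy Assumption 1, $s\le1$ and $\gamma_\star>0$,*

$$
\sup\frac{\gamma_{\rm free}^2}{\gamma_\star^2}=\frac{\ln N}{2\kappa}+O(1),
$$

*where the implied constant depends only on $\mathcal A$.*

*Proof.* The upper bound is (11). For the lower bound, let $h$ have the entries $\pm i^{-1/2}$ for $1\le i\le\lfloor N/2\rfloor$, and one zero entry if $N$ is odd. Take the static plant $y=\operatorname{col}(h^\top d,u)$ with $\mathcal S_d=sI/N$ and $\mathcal S_u=s$. Then $0<J\le2s$.

Constant forecasts $th$ with $t\to\infty$ show that $\gamma_{\rm free}^2\ge\|h\|^2\ge2\ln(N/2)$. On the other hand, for $a\in\mathcal A^N$ and $t>0$, the monotonicity of $\bar\psi$ on $[0,\infty)$ and (9) give

$$
2t|h^\top a|-\|a\|^2\le\sum_{i\ge1}\bar\psi(t/\sqrt i)\le\int_0^\infty\bar\psi(t/\sqrt x)\,dx=4\kappa t^2 .
$$

Optimizing $t$ gives $(h^\top a)^2\le4\kappa\|a\|^2$. Hence $\gamma_\star^2\le4\kappa$ by (5). ∎

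### D. An Unbounded Advantage for Nonlinear Control

In the preceding example, the controller plays no role. We now show that an improvement of the same order can require nonlinear control.

**Theorem 5.** *Let $0\in\mathcal A$ and $N\ge48$. There exist an FIR plant with $N$ sources and noise covariances, satisfying Assumption 1, such that*

$$
0<\gamma_\star^2\le800\kappa,\qquad \gamma_{\rm tab}^2\ge\log_{16}N-3 .
$$

*Proof.* Let $L=\lfloor\log_{16}(N/3)\rfloor\ge1$.

*Step 1: Blocks and wave packets.* Index the outputs by $j=(j_1,\dots,j_L)\in\{1,2,3,4\}^L$. A *block* of level $q\in\{0,\dots,L\}$ is a set of indices obtained by fixing $j_{q+1},\dots,j_L$. A block $B$ of level $q\ge1$ has four children $B_1,\dots,B_4$, obtained by also fixing $j_q$.

Number all blocks by $\tau(B)\in\{1,\dots,M\}$ in post-order: first the subtrees of $B_1,\dots,B_4$, in that order, and then $B$. Write $\tau(j)=\tau(\{j\})$.

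Let $W$ be the Hadamard matrix with rows

$$
(1,1,1,1),\quad(1,-1,1,-1),\quad(1,1,-1,-1),\quad(1,-1,-1,1).
$$

For a block $B$ of level $q$, a word $\omega\in\{1,2,3,4\}^q$ and a vector $f\in\mathbb R^{4^L}$, define

$$
\chi_{B,\omega}(j)=\mathbf 1_B(j)\prod_{r\le q}W_{\omega_rj_r},\qquad \hat f_{B,\omega}=4^{-q}\langle f,\chi_{B,\omega}\rangle .
$$

At each level, these vectors form an orthogonal basis, and $\|f\|^2=\sum_{B,\omega}4^q\hat f_{B,\omega}^2$.

*Step 2: The plant.* For each block $B$ of level $q\ge1$, each word $\omega$ and each sign, introduce $4^q$ sources with the common column $\pm4^{-q}\chi_{B,\omega}$. This uses $2\cdot4^L\sum_{q=1}^L4^q<3\cdot16^L\le N$ sources. The remaining sources do not enter the plant.

Let $d^B$ collect the sources of $B$, and let $H_B$ be the matrix of their columns. Define

$$
y_k^j=u^j_{k-M+\tau(j)}+\sum_B\left(H_B\,d^B_{k-M+\tau(B)}\right)_j . \tag{15}
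$$

Only blocks containing $j$ contribute to the sum, and they have $\tau(B)>\tau(j)$.

Realize output $j$ as a delay line, with $u^j$ entering at its start and the disturbances added further along. Then $A$ is nilpotent, $A^\top A+C_y^\top C_y=I$, $B_u^\top B_u=I$, $B_u^\top A=0$ and $D_u=0$. Hence $X=I$, $K=0$ and $R=I$, so $G$ and $U$ are the two transfer functions in (15).

Fix a nonzero $\alpha\in\mathcal A$. Take $s=\alpha^2$, $\mathcal S_d=sI/N$, $\mathcal S_u=4^{-L}sI$ and any $\mathcal S_n>0$. All columns have norm at most one, so $0<J\le2s$.

For a stationary forecast, put $a_B=m^B_{\tau(B)}$ and $z=\sum_BH_Ba_B$. Then

$$
(Gm+Uv)_M^j=z_j+v^j_{\tau(j)},\qquad \sum_B\mathbb E\|a_B\|^2\le\mathcal E(\mu). \tag{16}
$$

The controller's task is therefore to predict $z_j$ at time $\tau(j)$.

*Step 3: A forecast that defeats all tables.* Draw a uniform word $\omega$ of length $L$ and an independent uniform sign $\varsigma$. Put $f_j=\varsigma\prod_{r\le L}W_{\omega_rj_r}$. On a block $B$ of level $q\ge1$, the vector $f$ equals $\varsigma_B\chi_{B,(\omega_1,\dots,\omega_q)}$ for some sign $\varsigma_B$. Give the value $\alpha$ to the $4^q$ sources of $B$ with this word and this sign, and give $0$ to all other sources. Each level contributes $\alpha f$ to $z$, so

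$$
\|z\|^2=L^2\alpha^24^L,\qquad \sum_B\|a_B\|^2=L\alpha^24^L .
$$

We claim that $\mathbb E[f_j\mid a_B]=0$ whenever $j\notin B$. Let $j'\in B$ have the same first $q$ digits as $j$. Then

$$
f_j=f_{j'}\prod_{r>q}W_{\omega_rj_r}W_{\omega_rj'_r}.
$$

Both $a_B$ and $f_{j'}$ are functions of $(\omega_1,\dots,\omega_q,\varsigma_B)$. This tuple is independent of $(\omega_r)_{r>q}$, because $\varsigma$ is uniform. Some $r>q$ has $j_r\ne j_r'$, and the corresponding factor has mean zero because the columns of $W$ are orthogonal. This proves the claim.

Take independent copies $a^{(\ell)}$, $\ell\in\mathbb Z$, of this assignment, and set $m^B_{\ell+\tau(B)}=a_B^{(\ell)}$. The resulting forecast is stationary. For $k\le\tau(j)$, the vector $m_k$ contains at most one block of copy $0$, and that block does not contain $j$. Hence $\mathbb E[z_j\mid m_k]=0$.

It follows that $z_j$ is orthogonal to every sum of tables available at time $\tau(j)$. Thus $c_{\rm tab}(\mu)=L\,\mathcal E(\mu)$ with $\mathcal E(\mu)=L4^Ls$, and (5) gives

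$$
\gamma_{\rm tab}^2\ge\frac{L^24^L}{1+L4^L}\ge L-1\ge\log_{16}N-3 .
$$

*Step 4: Nonlinear prediction for every forecast.* This step requires the following inequality.

**Lemma 6.** *Let $(\mathcal G_k)$ be a filtration. Let $e$ be a square-integrable vector in $\mathbb R^{4^L}$ with $\mathbb E[e_j\mid\mathcal G_{\tau(j)}]=0$ for all $j$. Put $e^q_j=\mathbb E[e_j\mid\mathcal G_{\tau(B)}]$, where $B$ is the block of level $q$ containing $j$. Then, for every $\theta>0$,*

$$
\sum_{q=1}^L\ \sum_{B\text{ of level }q}\ \sum_\omega4^q\,\mathbb E\left(|\hat e^q_{B,\omega}|-\theta\right)_+\le\frac{200}{\theta}\,\mathbb E\|e\|^2. \tag{17}
$$

*Proof.* See Appendix B.

Let $\mu$ be any stationary law with values in $\mathcal A^N$. Let $\mathcal G_k$ be generated by the $a_B$ with $\tau(B)\le k$. Put $e_j=z_j-\mathbb E[z_j\mid\mathcal G_{\tau(j)}]$ and $V=\mathbb E\|e\|^2$. By (16), $c_\star(\mu)\le V$.

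We have $V=\mathbb E\langle e,z\rangle$. Consider a source of $B$ with value $a$ and column $\pm4^{-q}\chi_{B,\omega}$. Since $a$ is $\mathcal G_{\tau(B)}$-measurable, this source contributes $\pm\mathbb E[a\,\hat e^q_{B,\omega}]$ to $V$. Apply $2ax\le a^2+\psi(x)$ with $x=\pm t\hat e^q_{B,\omega}$, and sum over the sources. Then use (8), and apply (17) to $te$:

$$
2tV\le\mathcal E(\mu)+\sum_{q,B,\omega}4^q\,\mathbb E\,\bar\psi(t\hat e^q_{B,\omega})\le\mathcal E(\mu)+800\kappa t^2V .
$$

The choice $t=1/(800\kappa)$ gives $V\le800\kappa\,\mathcal E(\mu)$. Since $0<J\le2s$, (5) yields $0<\gamma_\star^2\le800\kappa$. ∎

Theorems 3 and 5 together determine the order of the price.

**Corollary 7.** *Let $0\in\mathcal A$ and $N\ge48$. Over all plants with $N$ sources that satisfy Assumption 1 and $\gamma_\star>0$,*

$$
\frac{\log_{16}N-3}{800\kappa}\le\sup\frac{\gamma_{\rm tab}^2}{\gamma_\star^2}\le\sup\frac{\gamma_{\rm lin}^2}{\gamma_\star^2}\le\frac{\ln N}{2\kappa}+C .
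$$

*Remark 2.* The separation does not require rapid switching. Given a hold time $h$, multiply all delays in (15) by $h$, and hold each value of the forecast in Step 3 for $h$ steps, with a uniform random phase. Steps 3 and 4 then apply with $a_B=m^B_{h\tau(B)}$. Appendix A finds the violating forecast among the sample paths of this process. Thus, for any prescribed dwell time, there is a plant for which Theorem 5 holds over piecewise constant forecasts with that dwell time.

## IV. Illustrative Examples

### A. Dependence on the Forecast Set

Formula (1) gives the following values.

| Forecast set $\mathcal A$ | $\kappa$ |
|---|---|
| $\{0,1\}$ | $1$ |
| $\{-1,0,1\}$ | $2$ |
| $\{0,1,2,\dots,r\}$ | $1+\frac13+\dots+\frac1{2r-1}$ |
| $\{0,1,2,4,\dots,2^r\}$ | $1+\frac r3$ |

For on/off loads with $s\le1$, the largest improvement in squared gain over the optimal unrestricted design is thus $\frac12\ln N+O(1)$. If the off state is replaced by a fixed idle level, so that $\mathcal A=\{\varepsilon,1\}$ with $0<\varepsilon<1$, the price of linear control is bounded in $N$.

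### B. What the Tables Miss

Take $L=2$, which gives 16 outputs and 640 sources. Under the forecast of Step 3, the four blocks of level one reveal the signs $\varsigma W_{\omega_2i}$, $i=1,\dots,4$. These signs are pairwise independent, so no sum of tables helps to predict the next one. Their product, however, is $1$. A nonlinear controller can multiply the first three signs and cancel the last quarter of $z$ exactly.

For general $L$, the same reasoning cancels all but $4(2L-1)$ of the $4^L$ entries of $z$. Lemma 6 is needed because the controller must also cope with every other forecast.

## V. Conclusion

For Gaussian LTI plants under Assumption 1, linear control is within a constant factor of the optimal ultimate probabilistic gain, uniformly in the number of sources, exactly when the finite forecast set excludes zero. Otherwise, its worst-case price in squared gain has order $\ln N/\kappa$, and lookup tables followed by LTI controllers do not reduce this order.

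The leading constant is determined in Theorem 4 but not in Corollary 7. The constant $800$ has not been optimized, so the separation proved here is asymptotic. Finding the exact constant and a low-order nonlinear controller for (15) remains open.

## Appendix

### A. The Lower Bound in Lemma 1

Suppose that $J+c_\bullet(\mu)>\gamma^2(s+\mathcal E(\mu))$, and fix a controller in the class. Draw $m$ from $\mu$, independently of the noise and the seed, and let

$$
Y_T=\frac1T\sum_{k=1}^T\left(\|y_k\|^2-\gamma^2\|d_k\|^2\right).
$$

It suffices to find a function $Y(m)$ with $\mathbb EY>0$ such that $\liminf_iY_{i^4}\ge Y(m)$ almost surely. Fubini's theorem then gives a deterministic forecast for which almost surely $\Gamma_{i^4}>\gamma$ for all large $i$. For this forecast, $\liminf_T\mathbb P\{\Gamma_T\le\gamma\}=0$.

*Linear and table-driven controllers.* By (F1) and (F2), the noise response $y^0+U\Theta\nu$ has power at least $J$. The feedforward term in (4) is a uniform limit of window laws of the same class, so the forecast response has mean power at least $c_\bullet(\mu)$. Birkhoff's ergodic theorem and (3) show that $Y_T$ converges to a function of $m$ with positive mean.

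*Arbitrary controllers.* Define the bounded stationary process

$$
v_k^\circ=-\mathbb E\left[(U^*Gm)_k\mid(m_l)_{l\le k}\right].
$$

By (F1) and martingale convergence, $c_\star(\mu)=\mathbb E\|(Gm+Uv^\circ)_0\|^2$. Put $\bar y=Gm+Uv^\circ+y^0$. As above, the average $Y_T$ formed with $\bar y$ in place of $y$ converges to a function $Y(m)$ with positive mean.

Let $\tilde v_k=v_k-v_k^\circ$ for $k\ge1$, and $\tilde v_k=0$ otherwise. Up to a transient, $y=\bar y+U\tilde v$. The quadratic term in $U\tilde v$ is nonnegative. By the Borel–Cantelli lemma along $T=i^4$, it is therefore enough to show that

$$
\mathbb E\left|\sum_{k=1}^T\langle\bar y_k,(U\tilde v)_k\rangle\right|=O(\sqrt T). \tag{18}
$$

Put $\epsilon=U^*\bar y$. The impulse response of $U$ decays exponentially and $\mathbb E\|\tilde v_k\|^2$ is bounded. The sum in (18) thus differs from $\sum_{k=1}^T\langle\epsilon_k,\tilde v_k\rangle$ by $O(1)$ in $L^1$.

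Let $\mathcal I_k$ be generated by $(m_l)_{l\le k}$, $(\nu_l)_{l<k}$ and the seed. Then $\tilde v_k$ is $\mathcal I_k$-measurable, and $\mathbb E[\epsilon_k\mid\mathcal I_k]=0$ by (F1) and (F2). Decompose

$$
\epsilon_k=r_k+\sum_{l\ge1}\epsilon_{k,l},\qquad \epsilon_{k,l}=\mathbb E[\epsilon_k\mid\mathcal I_{k+l}]-\mathbb E[\epsilon_k\mid\mathcal I_{k+l-1}].
$$

The remainder $r=U^*y^0-\mathbb E[U^*y^0\mid\nu]$ is independent of $\mathcal I_\infty$ and has bounded spectral density. Its contribution is therefore $O(\sqrt T)$ in $L^2$.

All filters involved decay exponentially. Hence, for some $\lambda<1$, the forecast part of $\epsilon_{k,l}$ is uniformly $O(\lambda^l)$, and its noise part is a matrix of norm $O(\lambda^l)$ times $\nu_{k+l-1}$. For fixed $l$, the terms $\langle\epsilon_{k,l},\tilde v_k\rangle$ are martingale differences with second moments $O(\lambda^{2l})$. Their sum over $k\le T$ is $O(\lambda^l\sqrt T)$ in $L^2$. Summing over $l$ proves (18). ∎

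### B. Proof of Lemma 6

We first prove an inequality for vectors in $\mathbb R^4$ and then sum it over the tree.

*Two deterministic estimates.* Let $\mathcal W=W/4$. For $x\in\mathbb R^4$, define

$$
S(x)=\|\mathcal Wx\|_1,\qquad \eta(x)=S(x)-\tfrac14\|x\|_1 .
$$

Since $x=W^\top\mathcal Wx$, we have $|x_i|\le S(x)$, and hence $\eta(x)\ge0$. Let $\epsilon_i$ be the sign of $x_i$, taken to be $1$ at zero. We claim that

$$
|x_1|\ge S(x)-2\eta(x),\qquad \epsilon_1\epsilon_2\epsilon_3x_4\ge S(x)-4\eta(x). \tag{19}
$$

Note that $\frac14\|x\|_1=\langle\mathcal W\epsilon,\mathcal Wx\rangle$. There are two cases.

- If $\prod_i\epsilon_i=-1$, every entry of $\mathcal W\epsilon$ has modulus $\frac12$. Then $\eta\ge S/2$, and (19) follows from $|x_4|\le S$.
- If $\prod_i\epsilon_i=1$, then $\epsilon$ is a row of $W$ up to sign. One entry of $\mathcal Wx$ then has modulus $S-\eta$, and the other three have total modulus $\eta$. Thus $|x_i|\ge S-2\eta$ for all $i$. Since $\epsilon_1\epsilon_2\epsilon_3x_4=|x_4|$, (19) follows.

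Put $\zeta=\epsilon_1\epsilon_2\epsilon_3\mathbf 1\{|x_1|>14\}$, which depends only on $x_1,x_2,x_3$. Then

$$
(S(x)-21)_+\le(4\eta(x)-14)_++\zeta x_4. \tag{20}
$$

Indeed, if $|x_1|>14$, then $S>14$, and the second part of (19) gives $(S-21)_+\le S-14\le4\eta-14+\zeta x_4$. Otherwise, the first part gives $S-21\le2\eta-7$.

*The potential.* Let $\Phi(t)=(|t|-1)_+^2$, and define

$$
D(x)=\tfrac14\sum_i\Phi(x_i)-\sum_i\Phi((\mathcal Wx)_i).
$$

Write $t^2-\Phi(t)=\beta(t^2)$, where $\beta(u)=u$ for $u\le1$ and $\beta(u)=2\sqrt u-1$ for $u\ge1$. Since $\|\mathcal Wx\|^2=\frac14\|x\|^2$,

$$
D(x)=\sum_i\beta\big((\mathcal Wx)_i^2\big)-\tfrac14\sum_i\beta(x_i^2).
$$

The function $\beta$ is concave and vanishes at zero. By subadditivity, the first sum is at least $\beta(\frac14\|x\|^2)$. By Jensen's inequality, the subtracted term is at most this value. Also, $2|t|-1\le\beta(t^2)\le2|t|$. Consequently,

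$$
D(x)\ge0,\qquad D(x)\ge2\eta(x)-4. \tag{21}
$$

Now let $x'\in\mathbb R^4$ and $r=\frac12\|x'-x\|$. Then $|S(x')-S(x)|\le2r$ and $|\eta(x')-\eta(x)|\le3r$. By (21),

$$
4\eta(x)-14\le2D(x')-6+12r\le2D(x')+6r^2 .
$$

Combining this with (20) and $(2r-1)_+\le r^2$ gives

$$
\sum_i\big(|(\mathcal Wx')_i|-22\big)_+\le(S(x')-22)_+\le2D(x')+7r^2+\zeta x_4. \tag{22}
$$

*Summation over the tree.* Fix a block $B$ of level $q\ge1$ and a word $\omega'$ of length $q-1$. Apply (22) to

$$
x_i=\hat e^{q-1}_{B_i,\omega'},\qquad x_i'=\hat e^{q}_{B_i,\omega'} .
$$

Then $(\mathcal Wx')_i=\hat e^q_{B,(\omega',i)}$.

The variables $x_1,x_2,x_3$ are $\mathcal G_{\tau(B_3)}$-measurable. Every $j\in B_4$ has $\tau(j)>\tau(B_3)$, so $\mathbb E[x_4\mid\mathcal G_{\tau(B_3)}]=0$. Hence $\mathbb E[\zeta x_4]=0$.

Moreover, $x_i=\mathbb E[x_i'\mid\mathcal G_{\tau(B_i)}]$, and $\Phi'$ is $2$-Lipschitz. Therefore

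$$
\mathbb E\Phi(x_i')\le\mathbb E\Phi(x_i)+\mathbb E(x_i'-x_i)^2. \tag{23}
$$

Define $P_q=\sum_{B,\omega}4^q\,\mathbb E\Phi(\hat e^q_{B,\omega})$, summed over the blocks of level $q$, and $V_q=\mathbb E\|e^q-e^{q-1}\|^2$. Parseval's identity and (23) give

$$
\sum_{B,\omega'}4^q\,\mathbb Er^2=V_q,\qquad \sum_{B,\omega'}4^q\,\mathbb ED(x')\le P_{q-1}-P_q+V_q .
$$

By (22), the terms of level $q$ in (17), with $\theta=22$, sum to at most $2(P_{q-1}-P_q)+9V_q$.

For each $j$, the sequence $(e_j^q)_q$ is a martingale that starts at zero and is closed by $e_j$. Hence $P_0=0$ and $\sum_qV_q\le\mathbb E\|e\|^2$. Since $P_L\ge0$, the left side of (17) with $\theta=22$ is at most $9\,\mathbb E\|e\|^2$. Applying this to $22e/\theta$ proves (17), with the constant $198$. ∎
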